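\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xs}{x^\star}
\newcommand{\fs}{f^\star}
\newcommand{\hM}{\widehat{M}}
\DeclareMathOperator{\LSE}{LSE}

\begin{document}

\title{Oracle Complexity of Convex Optimization with $(L_0,L_1)$-Smooth Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convex Optimization with $(L_0,L_1)$-Smooth Constraints}
\institute{}
\maketitle

\begin{abstract}
For functions with Lipschitz gradients, a convex program needs essentially as many first-order oracle calls as an unconstrained problem, whatever the number of constraints. We determine what remains of this principle when the objective and the $m$ nonlinear constraints are only $(L_0,L_1)$-smooth.

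Let $R$ bound the distance to a solution and let $\kappa=L_1R$. For bounded Lagrange multipliers, the complexity is $\sqrt{L_\star R^2/\varepsilon}+\kappa\sqrt{\min\{\ln(m+2),\kappa\}}$, up to powers of $\ln\kappa$ in the second term. Here $L_\star$ is the smoothness constant, at the solution, of the objective and the nearly active constraints. Thus polynomially many constraints cost only logarithmic factors. In the worst case over $m$, the second term is $\Theta(\kappa^{3/2})$, against $\Theta(\kappa)$ without constraints. Our method is deterministic and needs no Slater point, multiplier bound or bound on the initial gap. The lower bound holds for all randomized methods.
\end{abstract}

\section{Introduction}

We study the convex program
\begin{equation}\label{eq:problem}
\fs=\min_{x\in Q}\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0,\quad i=1,\dots,m,
\end{equation}
where $Q\subseteq\R^n$ is a known closed convex set, $m\ge0$, and $f_0,\dots,f_m:\R^n\to\R$ are convex and $(L_0,L_1)$-smooth. Linear equations may be included in $Q$. All norms are Euclidean or spectral unless marked otherwise.

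\begin{definition}
A differentiable convex function $f$ is \emph{$(L_0,L_1)$-smooth} if, with $\phi(t)=e^t-t-1$, for all $u,y$,
\begin{equation}\label{eq:smooth}
f(u)\le f(y)+\langle\nabla f(y),u-y\rangle+\frac{L_0+L_1\|\nabla f(y)\|}{L_1^2}\,\phi(L_1\|u-y\|).
\end{equation}
\end{definition}

For $f\in C^2$ this is equivalent to the condition $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ of \cite{zhang}, see \cite[Lemma~2.5]{vankov}. Convex quadratics, powers $\|x\|^p$ with $p\ge2$, and the exponential and logistic losses belong to this class.

The unconstrained case is now well understood. Accelerated methods were developed in \cite{gorbunov,vankov,tyurin,lobanov}. The complexity $\sqrt{L_0R^2/\varepsilon}+L_1R$ was established up to a logarithm in \cite{everest1} and up to a constant in \cite{everest4}. Its second term is the cost of leaving the region where gradients are exponentially large. Finite sums are treated in \cite{everest2}.

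Constrained problems with Lipschitz gradients are also well understood. Inexact augmented Lagrangian methods need $\cO(1/\varepsilon)$ gradients \cite{xu}. Methods that solve linearized subproblems need $\cO(1/\sqrt\varepsilon)$ oracle calls, up to at most a logarithm, independently of $m$ \cite{nesterov,zhanglan,deng}. These results apply to \eqref{eq:problem} on a ball of radius $R$, but with a Lipschitz constant that can be of order $e^{L_1R}$.

Vyguzov and Stonyakin \cite{source} connected the two lines of work. For an $(L_0,L_1)$-smooth objective and constraints $Ax=b$, they show that the augmented Lagrangian is $(L_0,L_1)$-smooth on a sublevel set, with a constant that depends on the starting value. With $K$ outer iterations they obtain the ergodic bound $\cO(K/\varepsilon+K(L_1R)^2)$, and they leave inequality constraints open. We answer the underlying complexity question: how many oracle calls does \eqref{eq:problem} require?

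One oracle call returns $f_i(x)$ and $\nabla f_i(x)$ for all $i$. An \emph{$\varepsilon$-solution} is a point $x\in Q$ with $f_0(x)\le\fs+\varepsilon$ and $f_i(x)\le\varepsilon$ for $i\ge1$. The method knows $x^0\in Q$ and positive numbers $L_0,L_1,L_\star,R$.

\begin{assumption}\label{as:main}
Problem \eqref{eq:problem} has a solution $\xs$ with $\|\xs-x^0\|\le R$,
\[
L_0+L_1\|\nabla f_0(\xs)\|\le L_\star,\qquad
L_0+L_1\|\nabla f_i(\xs)\|+L_1^2f_i(\xs)\le L_\star\quad(i\ge1).
\]
\end{assumption}

If a constraint holds on the ball of radius $1/L_1$ around $\xs$, then $\|\nabla f_i(\xs)\|+L_1f_i(\xs)\le0$ by convexity, and it puts no restriction on $L_\star$. So $L_\star$ depends only on the objective and the nearly active constraints.

Let $Y$ be the least $\ell_1$-norm of a vector $y^\star\ge0$ with $f_0+\sum_iy_i^\star f_i\ge\fs$ on $Q$, and $Y=\infty$ if there is none. The method does not know $Y$. Put
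\[
\kappa=L_1R,\qquad \Gamma=\ln\Bigl(2+\min\Bigl\{Y,\frac{L_\star R}{L_1\varepsilon}\Bigr\}\Bigr).
\]

Our contributions, for $\kappa\ge2$ and $\varepsilon\le L_\star/L_1^2$, are the following.
\begin{itemize}
\item We give a deterministic method whose number of oracle calls is
\begin{equation}\label{eq:upper}
\boxed{\ \cO\Bigl(\Gamma\sqrt{\frac{L_\star R^2}{\varepsilon}}+\kappa\min\bigl\{\sqrt\kappa,\ \ln\kappa\,\sqrt{\ln(m+2)}\bigr\}\Bigr)\ }
\end{equation}
(Theorem~\ref{th:upper}). The bound contains no initial gap and no gradient of a strictly inactive constraint of the kind described above.
\item We prove the lower bound $\Omega\bigl(\kappa\sqrt{\min\{\kappa,\ln m/\ln\kappa\}}\bigr)$ for randomized methods with arbitrary queries (Theorem~\ref{th:lower}). Hence the factor $\sqrt{\ln m}$, which has no counterpart for Lipschitz gradients, is necessary.
\item In the worst case over $m$, and for bounded multipliers, the bounds agree up to absolute constants. The complexity is then $\Theta(\sqrt{L_\star R^2/\varepsilon}+\kappa^{3/2})$ (Corollary~\ref{cor:tight}).
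\end{itemize}

We count oracle calls only. As in \cite{zhanglan,deng}, each iteration solves an explicit convex subproblem built from linearizations, so it costs more than a gradient step on an augmented Lagrangian.

Several tools come from earlier work. The deep cut \eqref{eq:cut} below is a form of \cite[Lemma~2.7]{vankov} and also drives the method of \cite{everest1}. Our basic step is related to the accelerated Polyak minorant and level methods of \cite{deng}, and accelerated steps alternate with cuts in \cite{everest2}. The multiplicative tuning in Stage~I is in the spirit of \cite{carmon}, and Stage~III is a level search as in \cite{nesterov,deng}. The main new ingredients are Stage~II, which learns the unknown scales of all constraints together, and the tree of decoy constraints in the lower bound.

\section{Minimization scheme}\label{sec:scheme}

In Sections~\ref{sec:scheme} and~\ref{sec:analysis} we rescale the variable so that $L_1=1$. Then $R=\kappa\ge2$, and $L_\star$ becomes $L:=L_\star/L_1^2$. Put
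\begin{gather*}
X=\{x\in Q:\|x-x^0\|\le R\},\qquad D=2R,\qquad h_0=\ln(8D^2),\\
S_i(y)=L_0+\|\nabla f_i(y)\|,\qquad \sigma_i=S_i(\xs),\qquad \bar h=2^{\lceil\log_2R\rceil}.
\end{gather*}
Given a level $\eta$, let $g_0=f_0-\eta$ and $g_i=f_i$ for $i\ge1$. We write $\ell_i(u;y)=g_i(y)+\langle\nabla g_i(y),u-y\rangle$.

The method keeps two points $x,z\in X$. A \emph{step} has parameters $\theta\in(0,1)$, $\gamma\ge0$ and targets $b_i$, $i\in I$. It calls the oracle at $y=(1-\theta)x+\theta z$ and forms
\begin{equation}\label{eq:model}
a_i(u)=\frac{\ell_i(u;y)-b_i}{N_i}+\gamma,\qquad q_i(u)=a_i(u)+\theta\|u-z\|^2,
\end{equation}
where $N_i\ge S_i(y)$. Unless stated otherwise, $I=\{0,\dots,m\}$ and $N_i=S_i(y)$. Let $z^+$ minimize $\max_{i\in I}q_i$ over $X$.
\begin{itemize}
\item If the minimum is at most $0$, the step is \emph{serious}: $x\gets(1-\theta)x+\theta z^+$.
\item Otherwise the step is \emph{null}: $z\gets z^+$.
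\end{itemize}
The procedure $\textsc{Run}(b,\gamma,T,h)$ makes steps with $\theta=1-e^{-h/T}$ until $T$ of them have been serious.

The method has three stages. Stage~I finds a rough upper estimate $\eta$ of $\fs$.

\begin{algorithm}[H]
\caption{Stage I: a level for the objective}\label{alg:one}
\begin{algorithmic}[1]
\State $x\gets x^0$, $g_0=f_0$
\For{$h=\bar h,\bar h/2,\dots,1$}
\State $z\gets x^0$, $\theta\gets h/(4R)$, $\Delta\gets e^{2h}L$
\For{$\lceil251R\rceil$ iterations}
\State make a step with $I=\{0\}$, $b_0=f_0(x)$, $N_0=S_0(y)+\Delta/h$, $\gamma=h/4$
\State $\Delta\gets e^{\theta}\Delta$ if it was serious, and $\Delta\gets e^{-\theta}\Delta$ otherwise
\EndFor
\EndFor
\State \Return $\eta=f_0(x)+DL$
\end{algorithmic}
\end{algorithm}

Stage~II uses this level and finds a point with $g_i(x)\le L$ for all $i$. The difficulty is that the \emph{scales}
\[
M_i=L-g_i(\xs)
\]
are unknown and may differ arbitrarily. A function can be decreased quickly only while it is far above its scale. The method therefore keeps \emph{records} $\hM_i$. The record $\hM_i$ is the least value of
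\[
\mu_i(u)=L+DS_i(u)-g_i(u)
\]
over the points $u$ queried so far in Stage~II. We use three procedures.
\begin{itemize}
\item $\textsc{Reset}(T')$ sets $x\gets x^0$ and calls $\textsc{Run}(b,0,T',2h)$ with $b_i=e^h\hM_i$ for $h=\bar h,\bar h/2,\dots,1$. It uses the records as they were on entry.
\item $\textsc{Finish}(T,h)$ is $\textsc{Run}(b,\frac14,T,h)$ with $b_i=L$.
\item $\textsc{Probe}(U,T,h)$, given in Algorithm~\ref{alg:probe}, tries to decrease the functions with indices in $U$ by the factor $e^{3h}$. Each of them has a unit budget for its multipliers and is abandoned when the budget is spent.
\end{itemize}

\begin{algorithm}[H]
\caption{$\textsc{Probe}(U,T,h)$}\label{alg:probe}
\begin{algorithmic}[1]
\State $\theta\gets1-e^{-3h/T}$, $\beta\gets|U|/T$, $w_i\gets1$ for $i\in U$
\While{$w\ne0$ and fewer than $T$ iterations have been serious}
\State form \eqref{eq:model} with $I=\{i\in U:w_i>0\}$, $b_i=0$, $\gamma=0$
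\If{$\min_X\max_{i\in I}q_i\le0$}
\State make the serious step
\Else
\State find a saddle point $(z^+,\lambda)$ of $\min_{u\in X}\max_{0\le\lambda\le w}\sum_{i\in I}\lambda_iq_i(u)$
\State if $\|\lambda\|_1\le\beta$, set $x\gets(1-\theta)x+\theta z^+$ and count the iteration as serious
\State $z\gets z^+$, $\nu\gets\lambda\min\{1,\beta/\|\lambda\|_1\}$, $w\gets w-\nu$
\EndIf
\EndWhile
\State query $x$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Stage II: coarse feasibility}\label{alg:two}
\begin{algorithmic}[1]
\State $x\gets x^0$, $z\gets x^0$, query $x^0$
\If{$\ln R\,\sqrt{\ln(m+2)}>\sqrt R$}
\State $\textsc{Finish}(\lceil R^{3/2}\rceil,R+h_0)$; \Return $x$
\EndIf
\State $T\gets\lceil R/\sqrt{\ln(m+2)}\rceil$, $T'\gets\lceil T/h_0\rceil$, $U\gets\{0,\dots,m\}$
\While{$U\ne\emptyset$}\Comment{one round}
\For{$h=\bar hh_0,\ \bar hh_0/2,\dots,h_0$}
\State $\textsc{Reset}(T')$; $\textsc{Probe}(U,T,h)$
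\EndFor
\State $\textsc{Reset}(T')$; $\textsc{Finish}(T,3h_0)$; query $x$
\State $U\gets\{i:g_i(x)>L\}$
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

Stage~III refines the accuracy. The procedure $\textsc{Test}(\eta',\tau)$ sets $g_0=f_0-\eta'$, $z\gets x^0$ and $T=\lceil R\sqrt{L/\tau}\rceil$, and calls $\textsc{Run}(b,0,T,2)$ with $b_i=\tau/2$. If more than $16T$ null steps occur, the test stops, restores $x$ and \emph{fails}. Otherwise it \emph{succeeds}.

\begin{algorithm}[H]
\caption{Stage III: refinement}\label{alg:three}
\begin{algorithmic}[1]
\State take $x$ from Stage II, $\tau\gets L$, $E\gets(D+7)L$
\Loop
\While{$E\ge3\tau$}
\State $\textsc{Test}(f_0(x)-E/2,\tau)$; $E\gets3E/4$
\EndWhile
\State if $3\tau\le\varepsilon$, \Return $x$
\State $\tau\gets\tau/2$; call $\textsc{Test}(f_0(x)+2^j\tau,\tau)$ for $j=0,1,\dots$ until one succeeds
\State $E\gets E+(2^j+1)\tau$
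\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Convergence rate analysis}\label{sec:analysis}

\subsection{Basic facts}

\begin{lemma}\label{lem:basic}
For every $i$, every $y\in X$ and every $t\ge0$,
\begin{align}
g_i(u)&\le\ell_i(u;y)+S_i(y)\|u-y\|^2\qquad\text{if }\|u-y\|\le1,\label{eq:quad}\\
g_i(x^0)&\le g_i(\xs)+e^R\sigma_i,\label{eq:start}\\
\ell_i(\xs;y)&\le g_i(\xs)-tS_i(y)+(e^t-1)\sigma_i,\label{eq:cut}\\
S_i(y)&\le4\bigl(g_i(y)-g_i(\xs)+(D+1)\sigma_i\bigr).\label{eq:self}
\end{align}
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{eq:smooth}, since $\phi(t)\le t^2$ on $[0,1]$ and $t+\phi(t)\le e^t$. For $\|v\|\le t$,
\[
\ell_i(\xs+v;y)\le g_i(\xs+v)\le g_i(\xs)+t\|\nabla g_i(\xs)\|+\phi(t)\sigma_i .
\]
Maximizing over $v$ and adding $tL_0$ to both sides gives \eqref{eq:cut}. Finally, let $u$ be obtained from $y$ by a step of length $1/2$ along $-\nabla g_i(y)$, in any direction if the gradient vanishes. By convexity and \eqref{eq:quad},
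\[
g_i(\xs)-(D+\tfrac12)\sigma_i\le g_i(u)\le g_i(y)-\tfrac14S_i(y)+\tfrac12L_0 .
\]
Since $L_0\le\sigma_i$, this gives \eqref{eq:self}.\qed
\end{proof}

If $\eta\ge\fs$, Assumption~\ref{as:main} and \eqref{eq:cut} with $t=1/2$ give, for all $i\ge0$,
\begin{equation}\label{eq:valid}
g_i(\xs)\le0,\qquad \max\{L,\sigma_i\}\le M_i,\qquad \ell_i(\xs;y)\le\min\{0,\,L-\tfrac12S_i(y)\}.
\end{equation}

\begin{lemma}[One-iteration progress]\label{lem:step}
Let $\lambda\ge0$, $\lambda\ne0$, let $z^+$ minimize $\sum_i\lambda_iq_i$ over $X$, and let $x^+=(1-\theta)x+\theta z^+$. Then $\|x^+-y\|\le1/2$. Moreover:
\begin{enumerate}
\item[(a)] if $q_i(z^+)\le0$, then $g_i(x^+)-b_i\le(1-\theta)(g_i(x)-b_i)-\theta\gamma N_i$;
\item[(b)] if $\sum_i\lambda_iq_i(z^+)\ge0$, then
$\displaystyle\|z^+-\xs\|^2\le\|z-\xs\|^2+\frac{\sum_i\lambda_ia_i(\xs)}{\theta\|\lambda\|_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
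We may assume $\|\lambda\|_1=1$. The vector $v=\sum_i\lambda_i\nabla a_i$ has norm at most $1$, and $z^+$ is the projection of $z-v/(2\theta)$ onto $X$. Hence $\|x^+-y\|=\theta\|z^+-z\|\le1/2$. By \eqref{eq:quad} and convexity,
\begin{align*}
g_i(x^+)&\le(1-\theta)g_i(x)+\theta\ell_i(z^+;y)+N_i\theta^2\|z^+-z\|^2\\
&=(1-\theta)g_i(x)+\theta b_i+\theta N_i\bigl(q_i(z^+)-\gamma\bigr),
\end{align*}
which proves (a). Strong convexity gives $\sum_i\lambda_iq_i(\xs)\ge\sum_i\lambda_iq_i(z^+)+\theta\|z^+-\xs\|^2$, which proves (b).\qed
\end{proof}

By the minimax theorem, the minimizer of $\max_iq_i$ also minimizes $\sum_i\lambda_iq_i$ for some $\lambda$ in the simplex, with the same optimal value. So (a) applies to serious steps and (b) to null steps. Write $\rho=\|z-\xs\|^2$. Since $\theta\le h/T$, the procedure $\textsc{Run}(b,\gamma,T,h)$ has two properties:
\begin{gather}
g_i(x_{\rm out})-b_i\le e^{-h}\bigl(g_i(x_{\rm in})-b_i\bigr)\quad\text{for all }i;\label{eq:run1}\\
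\text{a null step with }\max_ia_i(\xs)\le-\delta<0\text{ decreases }\rho\text{ by at least }\delta T/h.\label{eq:run2}
\end{gather}
Note that the method gains from a large $\delta$ without knowing it.

\subsection{Learning the scales of the constraints}

In this subsection $\eta\ge\fs$. The next lemma shows that a record which overestimates the scale can come only from deep cuts.

\begin{lemma}\label{lem:record}
Let $u\in X$. Then $\mu_i(u)\ge M_i$. Moreover:
\begin{enumerate}
\item[(a)] if $g_i(u)\le cM_i$ with $c\ge1$, then $\mu_i(u)\le ce^{h_0}M_i$;
\item[(b)] if $\mu_i(u)\ge e^hM_i$ with $h\ge h_0$, then $\ell_i(\xs;u)\le-\frac h4S_i(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By convexity, $-D\sigma_i\le g_i(u)-g_i(\xs)\le DS_i(u)$. Therefore
\[
M_i\le\mu_i(u)\le(D+1)M_i+DS_i(u).
\]
In case (a), \eqref{eq:self} gives $S_i(u)\le4c(D+3)M_i$, and $4D^2+13D+1\le8D^2$ because $D\ge4$. In case (b), $S_i(u)\ge e^hM_i/(2D)\ge e^{h/2}\sigma_i$. Then \eqref{eq:cut} with $t=h/2$ gives $\ell_i(\xs;u)\le-(h/2-1)S_i(u)$, and $h\ge h_0>4$.\qed
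\end{proof}

\begin{lemma}\label{lem:reset}
\begin{enumerate}
\item[(a)] After $\textsc{Reset}(T')$, we have $g_i(x)\le6\hM_i$ for all $i$, with the records taken on entry. Each null step decreases $\rho$ by at least $T'/2$.
\item[(b)] Let $h\ge h_0$. If $g_i(x)\le e^{h-h_0}M_i$ for some $i$ before $\textsc{Finish}(T,h)$, then $g_i(x)\le L$ after it. Each null step decreases $\rho$ by at least $T/(4h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\hM_i\ge\sigma_i$, inequality \eqref{eq:cut} with $t=h$ gives $a_i(\xs)\le-h$, and \eqref{eq:run2} applies. If $g_i(x)\le2e^{2h}\hM_i$ before the run with index $h$, then by \eqref{eq:run1} we have $g_i(x)\le(e^h+2)\hM_i\le2e^h\hM_i$ after it. The hypothesis holds for $h=\bar h$ by \eqref{eq:start}, and $2e<6$.

(b) By \eqref{eq:valid}, $a_j(\xs)\le-1/4$ for all $j$, so \eqref{eq:run2} applies. Once $g_i(x)\le L$, this remains true. Suppose that $g_i(x^+)>L$ at every serious step. At such a step
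\[
M_i\le g_i(x^+)-g_i(\xs)\le\ell_i(x^+;y)+\tfrac14S_i(y)-\ell_i(\xs;y)\le2DS_i(y).
\]
By Lemma~\ref{lem:step}(a), the quantity $g_i(x)-L+M_i/(8D)$ is then multiplied by at most $1-\theta$. At the end,
\[
\frac{M_i}{8D}<e^{-h}\Bigl(e^{h-h_0}M_i+\frac{M_i}{8D}\Bigr)=\frac{M_i}{8D}\Bigl(\frac1D+e^{-h}\Bigr),
\]
which is false.\qed
\end{proof}

The next lemma is the key step. Either the records of most functions improve, or $z$ moves much closer to $\xs$.

\begin{lemma}\label{lem:probe}
Let $h\ge h_0$, and consider $\textsc{Reset}$ followed by $\textsc{Probe}(U,T,h)$. Let $V$ be the set of $i\in U$ with $\hM_i\le e^{2h}M_i$ before this pair of procedures and $\hM_i>e^hM_i$ after it. The probe makes at most $2T+1$ oracle calls, never increases $\rho$, and decreases it in total by at least
\[
\frac{T^2}{12}\,\frac{|V|}{|U|}.
\]
\end{lemma}

\begin{proof}
In the second branch of Algorithm~\ref{alg:probe}, the saddle value $\min_X\sum_iw_i[q_i]_+$ is positive. Hence $\lambda\ne0$ and Lemma~\ref{lem:step}(b) applies. Also $q_i(z^+)\le0$ whenever $\lambda_i<w_i$. An iteration that is not serious decreases $\|w\|_1$ by $\beta=|U|/T$, so there are at most $T$ of them. This bounds the number of calls.

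Let $i\in V$, and suppose that $w_i>0$ at the end. Then $T$ serious iterations were made, and $q_i(z^+)\le0$ in each. Indeed, a serious iteration of the second branch has $\nu=\lambda$, and so $\lambda_i<w_i$. By Lemmas~\ref{lem:step}(a) and~\ref{lem:reset}(a), the final point satisfies $g_i(x)\le e^{-3h}\cdot6e^{2h}M_i\le M_i$. This point is queried, so $\hM_i\le e^{h_0}M_i$ by Lemma~\ref{lem:record}(a), contrary to $i\in V$.

Thus, for $i\in V$, the values $\nu_i$ sum to $1$ over the probe. Every queried point has $\mu_i(y)>e^hM_i$, so $a_i(\xs)\le-h/4$ by Lemma~\ref{lem:record}(b). For all other indices $a_i(\xs)\le0$. Since $\lambda_i/\|\lambda\|_1\ge\nu_i/\beta$, Lemma~\ref{lem:step}(b) shows that $\rho$ never increases and decreases in total by at least $h|V|/(4\theta\beta)$. It remains to use $\theta\le3h/T$.\qed
\end{proof}

\begin{proposition}[Stage II]\label{prop:two}
If $\eta\ge\fs$, Algorithm~\ref{alg:two} returns $x\in X$ with $g_i(x)\le L$ for all $i$ after $\cO\bigl(R\min\{\sqrt R,\ln R\sqrt{\ln(m+2)}\}\bigr)$ oracle calls.
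\end{proposition}

\begin{proof}
Initially $\rho\le R^2$, and $\rho$ never increases in this stage. By \eqref{eq:start}, $g_i(x^0)\le e^RM_i$. In the first branch, Lemma~\ref{lem:reset}(b) therefore applies to every $i$, and there are at most $4(R+h_0)R^2/R^{3/2}=\cO(R^{3/2})$ null steps.

Consider the second branch. Call $i$ \emph{calibrated} if $\hM_i\le e^{h_0}M_i$. Records do not increase, so a calibrated index stays calibrated. By Lemma~\ref{lem:record}(a), every index outside $U$ is calibrated. By Lemma~\ref{lem:reset} and the inequality $6e^{h_0}\le e^{2h_0}$, an index that is calibrated before the last reset of a round does not belong to the new set $U'$. In particular $U'\subseteq U$.

Let $i\in U'$. Since $x^0$ was queried, $\hM_i\le e^{R+h_0}M_i\le e^{2\bar hh_0}M_i$ at the start of the round. After the last probe, $\hM_i>e^{h_0}M_i$. So there is a first probe, with parameter $h$, after which $\hM_i>e^hM_i$, and $i$ belongs to the set $V$ of that probe. By Lemma~\ref{lem:probe}, the round decreases $\rho$ by at least $T^2|U'|/(12|U|)$.

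Each round therefore either halves $|U|$ or decreases $\rho$ by $T^2/24$. The number of rounds is at most
\[
1+\log_2(m+1)+24R^2/T^2=\cO(\ln(m+2)).
\]
In this branch $T\ge\sqrt R\ln R$, so $T'=\cO(T/\ln R)$ and a reset has $\cO(T)$ serious steps. Apart from the null steps of \textsc{Reset} and \textsc{Finish}, a round thus costs $\cO(T\ln R)$ calls. By Lemma~\ref{lem:reset}, there are at most $12h_0R^2/T$ such null steps in the whole stage. Both contributions total $\cO(R\ln R\sqrt{\ln(m+2)})$.\qed
\end{proof}

\subsection{Overall oracle complexity}

\begin{proposition}[Stage I]\label{prop:one}
Algorithm~\ref{alg:one} makes $\cO(R\ln R)$ oracle calls and returns $\eta$ with $\fs\le\eta\le\fs+(D+6)L$.
\end{proposition}

\begin{proposition}[Stage III]\label{prop:three}
Let $\varepsilon\le L$. If Algorithm~\ref{alg:three} starts from $x\in X$ with $f_0(x)\le\fs+(D+7)L$ and $f_i(x)\le L$ for $i\ge1$, it returns an $\varepsilon$-solution after $\cO(R\ln R+\Gamma R\sqrt{L/\varepsilon})$ oracle calls.
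\end{proposition}

The proofs are in Appendix~\ref{ap:upper}.

\begin{theorem}[Upper bound]\label{th:upper}
Let Assumption~\ref{as:main} hold, $\kappa\ge2$ and $0<\varepsilon\le L_\star/L_1^2$. Stages I--III return an $\varepsilon$-solution of \eqref{eq:problem}. They query only points of $Q$, and the number of oracle calls is bounded by \eqref{eq:upper} with an absolute constant.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:one} and~\ref{prop:two}, the output of Stage~II satisfies the hypothesis of Proposition~\ref{prop:three}. Add the three bounds and return to the original variable. The term $\kappa\ln\kappa$ is dominated by the second term of \eqref{eq:upper}.\qed
\end{proof}

\begin{remark}[A common scale]
Suppose that $L_0+L_1\|\nabla f_i(\xs)\|\le L_\star$ is known for all $i$, including the inactive constraints. The proof of Lemma~\ref{lem:reset}(a) needs from the records only that $\hM_i\ge\sigma_i$. So Stage~II can be replaced by one call of $\textsc{Reset}(\lceil R\rceil)$ with $L$ in place of every record, after which Stage~III is run with $6L$ in place of $L$. This gives $\cO(\Gamma\sqrt{L_\star R^2/\varepsilon}+\kappa\ln\kappa)$ calls for every $m$, at the price of a possibly much larger $L_\star$.
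\end{remark}

\begin{remark}[Sums and augmented Lagrangians]
The analysis uses only convexity, the bound $\|\nabla g_i\|\le S_i$ and Lemma~\ref{lem:basic}. All of these are preserved when pairs $(g,S)$ are added. Hence Theorem~\ref{th:upper} also holds when each $f_i$ is a sum of convex $(L_0,L_1)$-smooth terms. The quantity $L_0+L_1\|\nabla f_i\|$ is then replaced, in Assumption~\ref{as:main} and in the method, by its sum over the terms, which the oracle must supply. For $m=0$ this covers the augmented Lagrangian subproblems of \cite{source} over $Q$, with no dependence on the starting value.
\end{remark}

\section{Details on the dependence on the number of constraints}\label{sec:lower}

We now show that the second term of \eqref{eq:upper} cannot be improved beyond powers of $\ln\kappa$. Auxiliary notation in this section is independent of the previous two.

\begin{theorem}[Lower bound]\label{th:lower}
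Let $0<L_0\le L_\star$, $\varepsilon>0$, $\kappa=L_1R\ge2600$ and $m\ge\kappa^6$. Suppose that a randomized method makes at most $N$ oracle calls and, on every problem satisfying Assumption~\ref{as:main}, returns an $\varepsilon$-solution with probability at least $1/2$. Then, for an absolute constant $c>0$,
\[
N+1\ge c\,\kappa\sqrt{\min\Bigl\{\kappa,\frac{\ln m}{\ln\kappa}\Bigr\}}.
\]
This holds already for $f_0=0$, $Q=\R^n$ with $n\le\kappa^{\cO(1)}$, and $(0,L_1)$-smooth constraints of class $C^2$.
\end{theorem}

The constraints of the hard instance are the leaves of a tree of depth $J$, and one path in the tree is secret. Each level carries a chain that takes $T$ calls to traverse. A constraint contains the chain of the next level only if it follows the secret path through the current level. Until the current chain has been traversed, these few constraints cannot be told from the others. The $J$ chains must therefore be traversed one after another, although they lie in orthogonal subspaces. This costs $JT$ calls within a radius of order $T\sqrt J+J$.

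Hidden chains are the classical tool of \cite{nemirovski,woodworth}, and exponentials of chains appear in \cite{everest2}. To combine them we use an ordered smooth maximum. Let $\chi(t)=[t+1]_+-\tanh[t+1]_+$, and define
\[
[p_1]=p_1,\qquad [p_1,\dots,p_k]=p_1+\chi\bigl([p_2,\dots,p_k]-p_1\bigr).
\]
We also write $\LSE(p_1,\dots,p_k)=\ln\sum_je^{p_j}$.

\begin{lemma}\label{lem:smax}
Let $p_1,\dots,p_k$ be convex $C^2$ functions with $\|\nabla p_j\|\le A$ and $\|\nabla^2p_j\|\le H$, and let $P=[p_1,\dots,p_k]$.
\begin{enumerate}
\item[(a)] $P$ is convex and $C^2$, with $\|\nabla P\|\le A$ and $\|\nabla^2P\|\le H+8A^2$.
\item[(b)] $\max_jp_j\le P\le\LSE(p_1,\dots,p_k)$.
\item[(c)] If $\LSE(p_{j+1},\dots,p_k)<p_j-1$ at $x$, then $P=[p_1,\dots,p_j]$ near $x$.
\end{enumerate}
\end{lemma}

After a shift and a rescaling of the variable, we may take $x^0=0$, $L_1=130$ and $R=20r$, where $r=\kappa/2600\ge1$. Put
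\[
B=\lfloor\kappa^6\rfloor,\qquad J=\Bigl\lfloor\min\Bigl\{r,\frac{\ln m}{6\ln\kappa}\Bigr\}\Bigr\rfloor\ge1,\qquad T=\lfloor r/\sqrt J\rfloor\ge1 .
\]
Consider words over the alphabet $\{1,\dots,B\}$, and let $\alpha|k$ be the prefix of length $k$ of a word $\alpha$. To the words $v$ of lengths $1,\dots,J$ assign unit vectors $u_v$ with $|\langle u_v,u_{v'}\rangle|\le1/B$ for $v\ne v'$. By Hoeffding's inequality, random sign vectors provide such a family in dimension $\cO(B^2J\ln B)$. The Gram matrix of any $B$ or fewer of these vectors has norm at most $2$.

The variable is $x=(\xi,\omega)$. We write $\xi_v=\langle u_v,\xi\rangle$, and $\omega$ has coordinates $\omega_{l,k,b}$ with $l\le J$, $k\le T$, $b\le B$. The instance is determined by a secret word $s$ of length $J$ and secret letters $c_{l,k}$. For a word $\alpha$ of length $J$, let $j(\alpha)$ be the largest $j\le J$ such that $\alpha|(j-1)=s|(j-1)$. Define
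\begin{gather*}
d_{l,k}=-\sqrt T\,\omega_{l,k,c_{l,k}}-4k,\qquad \psi_l=\tfrac1T\,[d_{l,1},\dots,d_{l,T}],\\
p_{\alpha,l}=\psi_l-9l-\frac1{\sqrt J}\sum_{k=l}^{J-1}\xi_{\alpha|k},\qquad p_0=3\sqrt{1+\|x\|^2}-90r,\\
G_\alpha=-4\xi_\alpha+[p_0,p_{\alpha,1},\dots,p_{\alpha,j(\alpha)}].
\end{gather*}
Let $\Phi(t)=e^t$ for $t\ge0$ and $\Phi(t)=\frac56+\frac t2+\frac16[1+t]_+^3$ for $t\le0$. With $t_j=-9j-11$, the constraints are
\begin{equation}\label{eq:hard}
\boxed{\ f_\alpha(x)=\varepsilon\,e^{t_{j(\alpha)}-t_J}\,\Phi\bigl(G_\alpha(x)-t_{j(\alpha)}\bigr)\ }
\end{equation}
There are $B^J\le m$ of them, and the remaining constraints are identically $-1$. Wherever $G_\alpha\ge t_{j(\alpha)}$, we have $f_\alpha=\varepsilon e^{G_\alpha-t_J}$, so the threshold $t_{j(\alpha)}$ is not visible there.

\begin{lemma}\label{lem:instance}
The functions \eqref{eq:hard} are convex, $C^2$ and $(0,130)$-smooth. There is a point $\xs$ with $\|\xs\|\le20r$ and $\|\nabla f_\alpha(\xs)\|+130f_\alpha(\xs)\le0$ for all $\alpha$. In particular, with $f_0=0$, Assumption~\ref{as:main} holds and $Y=0$.
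\end{lemma}

Lemmas~\ref{lem:smax} and~\ref{lem:instance} and Theorem~\ref{th:lower} are proved in Appendix~\ref{ap:lower}.

Fix $m,L_1,L_\star,R,\varepsilon$. Let $\mathcal N_m$ be the least number of calls with which a randomized method finds an $\varepsilon$-solution with probability at least $1/2$, in the worst case over $n$, $Q$, $L_0\le L_\star$ and all problems that satisfy Assumption~\ref{as:main} and $Y\le1$.

\begin{corollary}\label{cor:tight}
Let $\kappa\ge2600$ and $\varepsilon\le L_\star/L_1^2$. Up to absolute constants,
\begin{align*}
\mathcal N_m&\gtrsim\sqrt{L_\star R^2/\varepsilon}+\kappa\sqrt{\min\{\kappa,\ \ln(m+2)/\ln\kappa\}},\\
\mathcal N_m&\lesssim\sqrt{L_\star R^2/\varepsilon}+\kappa\sqrt{\min\{\kappa,\ \ln(m+2)\ln^2\kappa\}}.
\end{align*}
In particular, $\sup_m\mathcal N_m=\Theta\bigl(\sqrt{L_\star R^2/\varepsilon}+(L_1R)^{3/2}\bigr)$.
\end{corollary}

\begin{proof}
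The upper bound is Theorem~\ref{th:upper}. By \cite[Theorem~4.10]{everest1}, if $L_0R^2\ge\varepsilon$, every randomized method for unconstrained convex $(L_0,L_1)$-smooth minimization needs $N+1\ge\frac1{75}(1+\sqrt{L_0R^2/\varepsilon}+L_1R)$ calls. Apply this with $L_0=L_\star$ and $f_i\equiv-1$. It gives the first term, and also the second when $m<\kappa^6$. For $m\ge\kappa^6$ use Theorem~\ref{th:lower}.\qed
\end{proof}

\section{Conclusion}

Convex programs with $(L_0,L_1)$-smooth data can be solved at the accelerated rate, with the smoothness constant taken at the solution. The constraints change the cost of reaching the region where this constant is relevant. That cost grows from $L_1R$ to $(L_1R)^{3/2}$, in proportion to $\sqrt{\ln m}$.

For intermediate $m$, our bounds on this cost differ by a factor of at most $\ln^{3/2}\kappa$, and we have not closed this gap. We also do not claim that the factor $\Gamma$ is optimal for large multipliers. Another open question is whether a method that uses only gradients of an augmented Lagrangian can achieve the same dependence on $L_1R$.

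\appendix

\section{Missing Proofs in Section~\ref{sec:analysis}}\label{ap:upper}

\subsection{Proof of Proposition~\ref{prop:one}}

\begin{proof}
Each iteration needs two oracle calls, at $x$ and at $y$, which gives the stated count. Write $F=f_0(x)-\fs$. By Lemma~\ref{lem:step}(a), a serious step decreases $F$ by at least $\theta hN_0/4\ge\theta\Delta/4$. A null step leaves $F$ unchanged.

We claim that if $F\le2e^{2h}L$ before the pass with parameter $h$, then $F\le2e^hL$ after it. Suppose not. Then $F>2e^hL$ throughout the pass, so $\ln F$ decreases by less than $h$ in total. By \eqref{eq:cut} with $t=h$ and $\sigma_0\le L$,
\[
f_0(x)-\ell_0(\xs;y)\ge F+hS_0(y)-e^hL\ge F/2+hS_0(y).
\]
Put $\zeta=\ln(F/(2\Delta))$. The last inequality shows that $a_0(\xs)\le h/4$ always, and that $a_0(\xs)\le-3h/4$ when $\zeta\ge0$. We have $h/\theta=4R$ and $\theta\le1/2$. By Lemma~\ref{lem:step}(b), a null step increases $\rho$ by at most $R$, and it decreases $\rho$ by at least $3R$ when $\zeta\ge0$.

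Initially $-h<\zeta\le0$. A null step increases $\zeta$ by $\theta$. A serious step decreases $\zeta$ by $\theta$ plus the decrease of $\ln F$. We count four types of steps, according to the value of $\zeta$ before the step.

\emph{Type 1: serious, $\zeta\le1$.} Here $\Delta\ge F/(2e)$, so $\ln F$ decreases by at least $\theta/(8e)$. Hence $n_1\le8eh/\theta\le87R$.

\emph{Type 2: null, $\zeta<0$.} The quantity $\min\{\zeta,1/2\}$ increases by $\theta$ at these steps and does not decrease at other null steps. At a serious step it decreases by at most the decrease of $\ln F$, plus $\theta$ if the step has type~1. Hence $\theta n_2\le(h+\frac12)+h+\theta n_1$, and $n_2\le97R$.

\emph{Type 3: null, $\zeta\ge0$.} Since $\rho$ is nonnegative and initially at most $R^2$, we have $3Rn_3\le R^2+Rn_2$. Hence $n_3\le33R$.

\emph{Type 4: serious, $\zeta>1$.} The quantity $\max\{\zeta,1/2\}$ starts at $1/2$ and decreases by at least $\theta$ at these steps. It increases only at steps of type~3, and by at most $\theta$. Hence $n_4\le n_3\le33R$.

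The pass would thus have at most $250R$ steps. This contradiction proves the claim.

By \eqref{eq:start}, the hypothesis of the claim holds for $h=\bar h$. So at the end $F\le2eL<6L$. Convexity gives $F\ge-D\sigma_0\ge-DL$, and the bounds on $\eta$ follow.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:three}}

\begin{proof}
Since $\tau\le L$, a test costs $\cO(R\sqrt{L/\tau})$ calls. By \eqref{eq:run1}, a successful test gives, whatever the level $\eta'$,
\begin{equation}\label{eq:test}
g_i(x_{\rm out})\le\tfrac\tau2+\tfrac14\bigl[g_i(x_{\rm in})-\tfrac\tau2\bigr]_+\qquad(i\ge0).
\end{equation}
A test with $\eta'\ge\fs$ always succeeds. Indeed, by \eqref{eq:valid} we have $a_i(\xs)\le-\tau/(8L)$ if $S_i(y)\le4L$, and $a_i(\xs)\le-1/4$ otherwise. By \eqref{eq:run2}, each null step then decreases $\rho$ by at least $\tau T/(16L)\ge R^2/(16T)$.

We show that the algorithm maintains $f_0(x)\le\fs+E$ and $f_i(x)\le\tau$ for $i\ge1$. This holds initially. By \eqref{eq:test}, a successful test turns $f_i(x)\le2\tau$ into $f_i(x)\le\tau$, which settles the constraints.

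Consider a test of the inner loop. If it fails, then $f_0(x)-E/2<\fs$. If it succeeds, then $g_0$ drops from $E/2$ to at most $E/8+3\tau/8\le E/4$. In both cases the new gap is at most $3E/4$.

Now consider the tests made just after $\tau$ is halved. The successful one increases $f_0(x)$ by at most $(2^j+\frac12)\tau$, so the invariant is preserved. Before it we have $f_i(x)\le2\tau$, and hence
\[
\fs-f_0(x)\le\min\{2Y\tau,\ DL\}.
\]
Since $\tau>\varepsilon/6$, a test succeeds for some $j=\cO(\Gamma)$. After it $E\le(2^j+7)\tau$, so the next inner loop has $\cO(\Gamma)$ tests.

The first inner loop has $\cO(\ln R)$ tests of cost $\cO(R)$ each. The bounds $\cO(\Gamma R\sqrt{L/\tau})$ for the later values of $\tau$ form a geometric series with sum $\cO(\Gamma R\sqrt{L/\varepsilon})$. On exit $E<3\tau\le\varepsilon$, so $x$ is an $\varepsilon$-solution.\qed
\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{ap:lower}

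\subsection{Proof of Lemma~\ref{lem:smax}}

\begin{proof}
We have $\chi'(t)=\tanh^2[t+1]_+$. So $\chi$ is $C^2$, $0\le\chi'<1$ and $0\le\chi''\le2(1-\chi')$. With $\tilde P=[p_2,\dots,p_k]$ and $v=\nabla\tilde P-\nabla p_1$,
\[
\nabla P=(1-\chi')\nabla p_1+\chi'\nabla\tilde P,\qquad
\nabla^2P=(1-\chi')\nabla^2p_1+\chi'\nabla^2\tilde P+\chi''vv^\top .
\]
By induction $\|v\|\le2A$, so the last term has norm at most $8A^2(1-\chi')$. This gives (a).

Part (b) follows by induction from $[t]_+\le\chi(t)\le\ln(1+e^t)$. The left inequality is clear. For the right one, $\chi=0$ on $(-\infty,-1]$, and $\chi\le\chi(0)<0.24<\ln(1+e^{-1})$ on $[-1,0]$. For $t\ge0$,
\[
\chi(t)-t=1-\tanh(t+1)\le2e^{-2t-2}\le e^{-t}\ln2\le\ln(1+e^{-t}).
\]
Under the hypothesis of (c), part (b) gives $[p_{j+1},\dots,p_k]-p_j<-1$ near $x$. Hence $[p_j,\dots,p_k]=p_j$ there.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:instance}}

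\begin{proof}
By Lemma~\ref{lem:smax}, $\|\nabla\psi_l\|\le1$ and $\|\nabla^2\psi_l\|\le8$. By the bound on Gram matrices, $\|\nabla p_{\alpha,l}\|\le\sqrt{1+2}<2$. The gradient and the Hessian of $p_0$ have norm at most $3$. Hence $G_\alpha$ is convex, $1\le\|\nabla G_\alpha\|\le7$ and $\|\nabla^2G_\alpha\|\le80$. The function $\Phi$ is $C^2$ and $0\le\Phi''\le\Phi'$. So $f_\alpha$ is convex and $\|\nabla^2f_\alpha\|\le(49+80)\|\nabla f_\alpha\|$.

Define $\xs=(\xi^\star,\omega^\star)$ by
\[
\xi^\star=10\sqrt J\sum_{k=1}^{J-1}u_{s|k},\qquad \omega^\star_{l,k,c_{l,k}}=14\sqrt T,
\]
with all other coordinates of $\omega^\star$ equal to zero. Then $\|\xs\|^2\le200J^2+196JT^2\le400r^2$, and $\psi_l(\xs)\le-14$ by Lemma~\ref{lem:smax}(b).

Up to an error of at most $\delta=10J^{3/2}/B$, the number $\xi^\star_v$ equals $10\sqrt J$ if $v$ is a proper prefix of $s$, and $0$ otherwise. Note that $(\sqrt J+4)\delta\le1/2$. Fix $\alpha$ and let $j=j(\alpha)$. For $1\le l\le j$, exactly $j-l$ of the words $\alpha|l,\dots,\alpha|(J-1)$ are prefixes of $s$. Therefore
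\[
p_{\alpha,l}(\xs)\le-14-9j-(j-l)+\sqrt J\,\delta .
\]
Also $p_0(\xs)\le3-30r\le-14-10j$, so the same bound holds for $l=0$. Since $\ln\sum_{k\ge0}e^{-k}<1/2$, Lemma~\ref{lem:smax}(b) gives $G_\alpha(\xs)\le-13-9j=t_j-2$.

For $t\le-2$ we have $\Phi(t)\le-1/6$ and $\Phi'(t)=1/2$. Hence $f_\alpha(\xs)<0$ and $\|\nabla f_\alpha(\xs)\|\le21|f_\alpha(\xs)|$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
Order the pairs $(l,k)$, $l\le J$, $k\le T$, lexicographically. The \emph{$(l,k)$-truncation} of the instance is obtained by replacing $j(\alpha)$ with $\min\{j(\alpha),l\}$ everywhere, and $\psi_l$ with $\frac1T[d_{l,1},\dots,d_{l,k}]$. It depends only on $s|(l-1)$ and on the letters $c_{l',k'}$ with $(l',k')\le(l,k)$.

Call a point $x$ \emph{$(l,k)$-quiet} if all of the following numbers are at most $\|x\|/(100r^{3/2})$ in absolute value:
\begin{itemize}
\item $\omega_{l',k',c_{l',k'}}$ for $(l',k')\ge(l,k)$;
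\item $\xi_v$ for the words $v$ that begin with $s|l$.
\end{itemize}

\emph{Claim.} Near an $(l,k)$-quiet point $x$, every $f_\alpha$ coincides with its $(l,k)$-truncation. Moreover, $f_s(x)>\varepsilon$.

If $\alpha$ does not begin with $s|l$, then $j(\alpha)\le l$, and truncation does not change the threshold of $f_\alpha$. If $\alpha$ begins with $s|l$, the threshold changes from $t_{j(\alpha)}\le t_l$ to $t_l$. It therefore suffices to show that every $G_\alpha$ coincides with its truncation near $x$, and that $G_\alpha(x)>t_l$ whenever $\alpha$ begins with $s|l$. The latter also gives $f_s(x)>\varepsilon e^{t_l-t_J}\ge\varepsilon$.

Suppose first that $\|x\|>100r$. With or without truncation, $p_{\alpha,l'}(x)\le p_{\alpha,l'}(0)+2\|x\|\le2\|x\|-9l'$. So the $\LSE$ of these values is at most $2\|x\|$, while $p_0(x)>2\|x\|+1$. By Lemma~\ref{lem:smax}(c), both versions of $G_\alpha$ equal $p_0-4\xi_\alpha$ near $x$. If $\alpha$ begins with $s|l$, this value is positive by quietness.

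Now suppose that $\|x\|\le100r$. The numbers in the definition of a quiet point are then at most $r^{-1/2}$ in absolute value, and $T,J\le r$. So $|d_{l',k'}(x)+4k'|\le1$ for $(l',k')\ge(l,k)$. By Lemma~\ref{lem:smax}, $\psi_l$ coincides with its truncation near $x$, $\psi_l(x)\ge-5$, and $\psi_{l'}(x)\le0$ for $l'>l$. This settles the words $\alpha$ that do not begin with $s|l$. For the others,
\[
p_{\alpha,l}(x)\ge-9l-6,\qquad p_{\alpha,l'}(x)\le-9l'+1\quad(l'>l).
\]
The $\LSE$ of the terms with $l'>l$ is less than $-9l-7$, so these terms can be deleted by Lemma~\ref{lem:smax}(c). Finally, $G_\alpha(x)\ge-4-9l-6>t_l$. The claim is proved.

Suppose now that $N<JT$. By adding dummy queries, we may assume that the method produces exactly $JT$ points $x_{l,k}$, the last being its output. Choose all letters of $s$ and all $c_{l,k}$ independently and uniformly. Consider the fictitious run in which $x_{l,k}$ is answered according to the $(l,k)$-truncation. The method is extended arbitrarily to inconsistent sequences of answers.

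In this run, $x_{l,k}$ is determined by the randomness of the method, by $s|(l-1)$, and by the letters $c_{l',k'}$ with $(l',k')<(l,k)$. Condition on these. The letter $s_l$ and the letters $c_{l',k'}$ with $(l',k')\ge(l,k)$ remain uniform.

At most $10^4r^3$ coordinates of $\omega$ exceed $\|x_{l,k}\|/(100r^{3/2})$ in absolute value. Similarly, at most $2\cdot10^4r^3$ values of $s_l$ violate the condition on $\xi$. To see this, choose one offending word for each such value and use the bound on Gram matrices. Since $JT\le r^{3/2}$, the probability that some $x_{l,k}$ is not $(l,k)$-quiet is at most
\[
JT\,(JT+2)\,\frac{10^4r^3}{B}\le\frac{3\cdot10^4r^6}{B}<\frac12 .
\]

If every $x_{l,k}$ is $(l,k)$-quiet, the claim shows by induction that the real run coincides with the fictitious one, and that its output satisfies $f_s>\varepsilon$. So the method fails with probability greater than $1/2$ for some fixed choice of the secret data. By Lemma~\ref{lem:instance} this is an admissible problem, a contradiction. Hence $N\ge JT\ge r\sqrt J/2$, which is the stated bound.\qed
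\end{proof}

\end{document}
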